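# On the Identification of Second-Order Beliefs under Smooth Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth ambiguity model describes a decision maker by a second-order distribution, which represents her epistemic uncertainty, and a function $\varphi$, which represents her attitude towards it. Keeping the two apart is the main appeal of the model. However, existing results on their joint uniqueness rely on richer choice data than bets on outcomes, or on beliefs under which the outcome reveals the true distribution. We characterise when two representations agree on ordinary bets, assuming that one of the two attitudes is $C^4$ with positive derivative. Outside the polynomial, exponential and power attitudes, a non-degenerate belief and the attitude are jointly identified, with exactly one exception: $\varphi'$ is a negative power of a quadratic and the belief is elliptical with the matching exponent. In particular, an ambiguity-averse decision maker with a non-degenerate belief and utilities ranging over $\mathbb R$ is identified if and only if $\varphi$ is not exponential. The same classification decides when a strictly proper second-order scoring rule exists. Our main tool is a rigidity theorem for generalised quasi-arithmetic means.

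## 1 Introduction

Distributions over distributions are a standard representation of epistemic uncertainty in both machine learning and economics. In the smooth ambiguity model of Klibanoff et al. (2005), a decision maker holds such a second-order belief $Q$ and ranks utility profiles $u$ by
$$\mathbb E_{p\sim Q}\,\varphi\big(\mathbb E_{y\sim p}\,u(y)\big).$$
Here $Q$ is meant to describe what she knows, and $\varphi$ how much she minds not knowing more. This interpretation is testable only if her behaviour determines both.

Can $Q$ and $\varphi$ be recovered from bets on outcomes? Klibanoff et al. obtain uniqueness from bets on the true distribution itself, a device criticised by Epstein (2010). Seo (2009) uses lotteries over acts instead, and his belief is in general not unique. Denti and Pomatto (2022) prove uniqueness from ordinary acts within the class of beliefs for which the outcome reveals the true distribution. Ozbek (2026) extends this to parameters that vary with the utility level. On a finite outcome space, their condition forces the candidate distributions to have disjoint supports, which excludes all Dirichlet beliefs. To our knowledge, the question has remained open for general beliefs.

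With two outcomes, it is the equality problem for the generalised quasi-arithmetic means of Makó and Páles (2008). Their Taylor expansions yield a power relation between the derivatives of the two generators, the exponential and power solutions, and a second-order differential equation in the remaining case. We reuse these expansions. Páles (2011) compares the symmetric two-point measure with the uniform one, and Páles and Zakaria (2022) treat a prescribed two-parameter family of symmetric measures. The quadratic examples below originate in these two papers. As far as we know, it has not been determined which generators and measures occur in the remaining case when the measures are arbitrary.

The question is also motivated by the work of Bengs et al. (2023). They introduce second-order scoring rules, which assess a second-order belief against a plain outcome, and attribute their negative results to the order that is skipped in this comparison. Their score is the case of affine $\varphi$, where only the barycentre of $Q$ matters. A non-linear attitude acts at precisely the skipped order, so it might make the rest of $Q$ visible. The difficulty is that the attitude is unknown as well.

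We extend their scoring rules to this setting and show that a strictly proper rule exists exactly when belief and attitude are identified. Our main result lists all the ways in which identification can fail, with no structural assumption on either belief. The new part is the proof that the list is complete.

## 2 Setting and Notation

Let the outcome space $\mathcal Y$ be finite or $\mathbb R$. We write $\mathbb P_1(\mathcal Y)$ for the distributions on $\mathcal Y$ and $\mathbb P_2(\mathcal Y)$ for the distributions on $\mathbb P_1(\mathcal Y)$. Put $\langle p,w\rangle=\int w\,dp$, where $w$ always denotes a bounded Borel function on $\mathcal Y$. For a positive random variable $Z$, let $\|Z\|_\gamma=(\mathbb EZ^\gamma)^{1/\gamma}$ and $\|Z\|_0=\exp\mathbb E\log Z$. Rising factorials are written $(a)_j$.

**Beliefs.** A belief is an element $Q\in\mathbb P_2(\mathcal Y)$. Its barycentre is $\bar p=\mathbb E_{p\sim Q}\,p$, and it is *degenerate* if $Q=\delta_{\bar p}$. We set $X_w=\langle p-\bar p,w\rangle$ with $p\sim Q$, and write $Y_w$ for the corresponding centred variable of a second belief $Q'$. By the Cramér–Wold theorem, $\bar p$ and the laws of the $X_w$ determine $Q$.

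**Attitudes.** Fix an open interval $I$ of utilities. As usual, we regard the utility scale as known from choices between objective lotteries. An *act* is a Borel function $u$ from $\mathcal Y$ to a compact subinterval of $I$. An *attitude* is a continuous, strictly increasing function $\varphi:I\to\mathbb R$, taken up to positive affine transformations.

An attitude is *smooth* if it is $C^4$ with $\varphi'>0$, and we then write $A=\varphi''/\varphi'$. It is *HARA* if $A'$ is a constant multiple of $A^2$. Equivalently, it is *exponential*, $\varphi'\propto e^{kx}$, or a *power*, $\varphi'\propto|x-x_0|^k$ with $x_0\notin I$. This includes affine and logarithmic attitudes.

A *type* $\tau=(\varphi,Q)$ assigns to an act the certainty equivalent
$$C_\tau(u)=\varphi^{-1}\big(\mathbb E_{p\sim Q}\,\varphi(\langle p,u\rangle)\big).\tag{1}$$
Two types are *equivalent* if they rank acts in the same way, that is, if their certainty equivalents coincide. A type is *identified* if no other type is equivalent to it.

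**Example 2.1 (Dirichlet beliefs).** Let $\mathcal Y$ be finite, let $I=(0,\infty)$, and let $Q$ be Dirichlet with parameter $s\bar p$. A classical Dirichlet integral gives
$$\mathbb E_{p\sim Q}\langle p,u\rangle^{-s}=\prod_y u(y)^{-s\bar p(y)}.\tag{2}$$
For $\varphi(x)=-x^{-s}$, the certainty equivalent is therefore $\prod_yu(y)^{\bar p(y)}$, whatever the value of $s$. More evidence is offset exactly by more ambiguity aversion.

**Example 2.2 (Elliptical beliefs).** For $\kappa>1/2$, let $B_\kappa$ have density proportional to $(1-b^2)^{\kappa-3/2}$ on $(-1,1)$, and let $B_{1/2}$ be uniform on $\{-1,1\}$. Then $\mathbb EB_\kappa^{2j}=(1/2)_j/(\kappa)_j$. We call $Q$ *$\kappa$-elliptical* if every $X_w$ is distributed as a multiple of $B_\kappa$. Examples are affine images of the density proportional to $(1-|\xi|^2)^{\kappa-1-n/2}$ on the unit ball of $\mathbb R^n$ for $n<2\kappa$, and of the uniform law on the unit sphere for $n=2\kappa$.

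## 3 Second-order Scoring Rules with an Attitude

We first express identification as a question about incentives.

**Definition 3.1.** Suppose that a report $\hat\tau$ is rewarded with an act $u(\hat\tau,\omega)$, where $\omega$ is a random seed of known law, drawn before the act is evaluated. The associated *second-order scoring rule* is
$$S(\hat\tau,\tau)=\mathbb E_\omega\,C_\tau\big(u(\hat\tau,\omega)\big),\tag{3}$$
which we require to be well defined and finite. It is *strictly proper* on a class of types if $S(\hat\tau,\tau)<S(\tau,\tau)$ for all distinct $\hat\tau,\tau$ in that class.

For affine $\varphi$ and no seed, (3) is the scoring rule of Bengs et al. (2023), with rewards in place of losses.

**Proposition 3.2.** *A class of types admits a strictly proper second-order scoring rule iff no two of its members are equivalent.*

*Proof.* If $\tau$ and $\tau'$ are equivalent, then $S(\cdot,\tau)=S(\cdot,\tau')$, and this function cannot have two different unique maximisers.

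For the converse, we use the mechanism of Becker et al. (1964). Let $u_1,u_2,\dots$ be the non-constant step acts with rational values and breakpoints. The numbers $C_\tau(u_n)$ determine $C_\tau$, since (1) is continuous under pointwise convergence of acts with values in a fixed compact interval.

Draw $n$ with probability $\lambda_n>0$, where $\sum_n\lambda_n\sup|u_n|<\infty$, and draw $s$ uniformly from $[\min u_n,\max u_n]$. Pay $u_n$ if $C_{\hat\tau}(u_n)\ge s$, and the constant $s$ otherwise. Then
$$S(\tau,\tau)-S(\hat\tau,\tau)=\sum_n\lambda_n\frac{(C_{\hat\tau}(u_n)-C_\tau(u_n))^2}{2(\max u_n-\min u_n)},$$
which is positive unless $\hat\tau$ and $\tau$ are equivalent. ∎

## 4 Means Generated by Equivalent Types

Along a line through a constant act, the certainty equivalent takes the form
$$M_{\varphi,X}(x,t)=\varphi^{-1}\big(\mathbb E\,\varphi(x+tX)\big)$$
for a bounded random variable $X$. This section states three facts about these means, which are proved in Appendix B. The first explains why smoothness needs to be assumed for only one of two equivalent types.

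**Lemma 4.1.** *Let $(\varphi,Q)$ and $(\psi,Q')$ be equivalent, with $\varphi$ smooth. Then $Q$ and $Q'$ have the same barycentre. Moreover:*

*(i) If $\varphi$ is affine or $Q$ is degenerate, then $\psi$ is affine or $Q'$ is degenerate.*

*(ii) Otherwise $\psi$ is smooth, and there is $c>0$ with $\psi'\propto(\varphi')^c$ and $\mathbb EX_w^2=c\,\mathbb EY_w^2$ for all $w$.*

In case (i), both certainty equivalents equal $\langle\bar p,u\rangle$, so this case is completely understood. The second fact describes the quadratic family.

**Lemma 4.2.** *Let $P$ be a quadratic polynomial that is positive on $I$, and let $\varphi_\kappa'=P^{-\kappa}$. For $x\pm t\in I$, the mean $M_{\varphi_\kappa,B_\kappa}(x,t)$ does not depend on $\kappa\ge1/2$.*

The third fact is the core of the paper. It says that this is the only way to trade a non-HARA attitude against a belief.

**Theorem 4.3 (Rigidity).** *Let $X,Y$ be bounded, centred and non-constant. Let $\varphi$ be smooth and not HARA, and let $\psi'=(\varphi')^c$ with $c>0$, $c\ne1$. Suppose that*
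$$M_{\varphi,X}(x,t)=M_{\psi,Y}(x,t)$$
*for every $x\in I$ and all sufficiently small $|t|$. Then $\varphi'=P^{-\kappa}$ for a quadratic $P$ with two distinct roots in $\mathbb C$, where $\min(\kappa,c\kappa)\ge1/2$. Moreover, there is $R>0$ such that $X\sim RB_\kappa$ and $Y\sim RB_{c\kappa}$.*

The proof begins with a differential equation for $A$. We show that equality of the means passes from the given solution of this equation to all of its solutions. We can then choose solutions with singularities and move the ends of the support of $X$ towards them. This step uses the boundedness of $X$, which is automatic for beliefs.

## 5 Identification of Belief and Attitude

We now use these facts to describe the equivalent types, and then the identified ones.

### 5.1 Equivalent Types

**Theorem 5.1.** *Let $\varphi$ be smooth and not affine, and let $Q$ be non-degenerate. A type $(\psi,Q')$ is equivalent to $(\varphi,Q)$ iff the barycentres agree, $\psi$ is smooth with $\psi'\propto(\varphi')^c$ for some $c>0$, and one of the following holds:*

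*(i) $c=1$ and $Q'=Q$.*

*(ii) $c=1$, $\varphi$ is a polynomial of degree $d$, and $\mathbb EY_w^j=\mathbb EX_w^j$ for all $w$ and all $j\le d$.*

*(iii) $\varphi'\propto e^{kx}$, and $\mathbb Ee^{cY_w}=(\mathbb Ee^{X_w})^c$ for all $w$.*

*(iv) $\varphi'\propto|x-x_0|^k$, and $\|1+Y_w\|_{ck+1}=\|1+X_w\|_{k+1}$ whenever $\sup|w|<1/2$.*

*(v) $\varphi'=P^{-\kappa}$ for a quadratic $P$ with distinct roots, $\min(\kappa,c\kappa)\ge1/2$, and for every $w$ there is $R\ge0$ with $X_w\sim RB_\kappa$ and $Y_w\sim RB_{c\kappa}$.*

*Proof.* Suppose that the types are equivalent. Lemma 4.1 gives the common barycentre and the constant $c$. The acts $x+t(w-\langle\bar p,w\rangle)$ show that $M_{\varphi,X_w}(x,t)=M_{\psi,Y_w}(x,t)$ for small $|t|$.

*Case $c=1$.* Here $\mathbb E\varphi(x+tX_w)=\mathbb E\varphi(x+tY_w)$. Integrate against a test function in $x$ and differentiate $j$ times at $t=0$. This gives $(\mathbb EX_w^j-\mathbb EY_w^j)\varphi^{(j)}=0$ in the sense of distributions. If $\varphi$ is a polynomial, we obtain (ii). Otherwise all moments agree, which gives (i).

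*Case $c\ne1$, $\varphi$ HARA.* Written out, equality of the means is the identity in (iii) or (iv) for small multiples of $w$. It extends to the stated range by analyticity.

*Case $c\ne1$, $\varphi$ not HARA.* If $X_w=0$, then $Y_w=0$ by Lemma 4.1. For every other $w$, and there is at least one, Theorem 4.3 applies. The exponent $\kappa$ does not depend on $w$, because $-\kappa$ is the residue of $A=-\kappa P'/P$ at its poles. This gives (v).

Conversely, let $u$ be an act and put $x=\langle\bar p,u\rangle$. The two certainty equivalents are $M_{\varphi,X_u}(x,1)$ and $M_{\psi,Y_u}(x,1)$. Their equality is immediate in (i)–(iii), and follows from Lemma 4.2 in (v). In (iv), the two means agree for small $t$ and are analytic in $t\in[0,1]$. ∎

For two outcomes, Theorem 5.1 determines the remaining case of the Makó–Páles equality problem under our smoothness assumption. In particular, symmetric beta measures are forced by the equation, whereas Páles (2011) and Páles and Zakaria (2022) prescribe their measures in advance.

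### 5.2 Identified Types

Cases (iii)–(v) do lead to failures of identification. To show this, we use a known formula for random means, due to Cifarelli and Regazzini (1990) for $\gamma=0$ and Tsilevich (1997) otherwise; see Pitman (2018, Section 2.7). Let $(W_i)$ be Poisson–Dirichlet weights with parameters $(\gamma,1)$, where $0\le\gamma<1$. Let $\xi_i$ be i.i.d., independent of the weights, and bounded away from $0$ and $\infty$. Then
$$\Big\|\sum_iW_i\xi_i\Big\|_{-1}=\|\xi_1\|_\gamma.\tag{4}$$

**Proposition 5.2.** *The type $(\varphi,Q)$ is not identified in each of the following cases:*

*(a) $\varphi$ is exponential.*

*(b) $\varphi'\propto|x-x_0|^k$ with $k<0$.*

*(c) $\varphi'=P^{-\kappa}$ for a quadratic $P$ with distinct roots, and $Q$ is $\kappa$-elliptical.*

*Proof.* We may assume that $\varphi$ is not affine. Let $p_1,p_2,\dots$ be independent draws from $Q$.

*Case (a).* Take $\psi'=(\varphi')^2$, and let $Q'$ be the law of $(p_1+p_2)/2$.

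*Case (b).* Put $\gamma=k+1$, and note that $|\langle p,u\rangle-x_0|$ is affine in $p$. If $\gamma\ge0$, take $\psi'=|x-x_0|^{-2}$ and the law of $\sum_iW_ip_i$, and apply (4). If $\gamma<0$, take $\psi'=|x-x_0|^{2\gamma-1}$ and the law of $Tp_1+(1-T)p_2$ with an independent $T\sim\mathrm{Beta}(-\gamma,-\gamma)$. Then apply (2) conditionally on $p_1,p_2$.

*Case (c).* Take $\psi'=P^{-2\kappa}$ and the law of $\bar p+\sqrt T(p_1-\bar p)$ with an independent $T\sim\mathrm{Beta}(\kappa,\kappa)$. Comparing moments gives $\sqrt TB_\kappa\sim B_{2\kappa}$, so Lemma 4.2 applies. ∎

**Corollary 5.3.** *Let $\varphi$ be smooth and not affine, and let $Q$ be non-degenerate.*

*(i) If $\varphi$ is neither a polynomial nor HARA, then $(\varphi,Q)$ is identified iff case (c) does not hold.*

*(ii) If $\varphi$ is concave and $I$ is unbounded above, then $(\varphi,Q)$ is identified iff none of (a)–(c) holds.*

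*(iii) If $\varphi$ is concave and $I=\mathbb R$, then $(\varphi,Q)$ is identified iff $\varphi$ is not exponential.*

*Proof.* Combine Theorem 5.1 with Proposition 5.2. In (ii), $\varphi'$ is positive and non-increasing on a half-line. This excludes non-affine polynomials and forces $k<0$ for powers. In (iii), there are no non-affine powers, and $P^{-\kappa}$ is not monotone on $\mathbb R$. ∎

A Dirichlet belief on three or more classes is never elliptical, since its support is not centrally symmetric. It is therefore identified, together with the attitude, whenever the attitude is smooth and neither polynomial nor HARA. By Proposition 3.2, one scoring rule elicits all identified types from a single outcome.

## 6 Conclusion

An ambiguity-neutral agent reveals only the barycentre of her belief, which is the obstacle behind the results of Bengs et al. (2023). Outside an explicit list of attitudes, an agent who is not neutral reveals both her entire belief and her attitude through ordinary bets. The list, however, contains the concave exponential and isoelastic attitudes that are customary in applications, and with these no belief is identified.

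Two limitations remain. We assume four derivatives for one of the attitudes. Moreover, for polynomials and for powers with $k>0$, Theorem 5.1 gives an exact criterion for equivalence, but we have not described the beliefs for which that criterion has a second solution. Neither of these two classes contains a non-affine concave attitude when utility is unbounded above.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $Q,Q'$ and $\bar p$ | beliefs and barycentre |
| $\varphi,\psi$ | attitudes |
| $f,g$ | $\varphi'$ and $\psi'=f^c$ |
| $A,\eta$ | $f'/f$ and $A'/A^2$ |
| $M$ | common value of $M_{\varphi,X}$ and $M_{\psi,Y}$ |
| $r_1,r_2$ | parameters of equation (5) |
| $\iota$ | $1$ if $r_1=r_2$, and $0$ otherwise |
| $\asymp$ | ratio eventually between two positive constants |

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 4.1

Take $w$ with $\langle\bar p,w\rangle=0$, and let $X$ and $Y$ denote $\langle p,w\rangle$ under $Q$ and $Q'$. Equivalence gives $\mathbb E\psi(x+tY)=\psi(M_{\varphi,X}(x,t))$. The function $M_{\varphi,X}$ is $C^4$ and equals $x+\frac12t^2\,\mathbb EX^2A(x)+o(t^2)$.

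Integrate against a test function $\chi(x)$ and change variables on both sides:
$$\int\psi(z)\,\mathbb E\chi(z-tY)\,dz=\int\psi\cdot\Big(\chi-\tfrac12t^2\,\mathbb EX^2\,(A\chi)'\Big)dz+o(t^2).$$
The first-order terms give $\mathbb EY=0$, so the barycentres agree. The second-order terms give
$$\mathbb EY^2\,\psi''=\mathbb EX^2\,A\psi'$$
as distributions, where $\psi'$ is a positive measure of full support.

In case (i), the right-hand side vanishes for every $w$, which proves the claim. In case (ii), it is non-zero for some $w$. Hence $\psi''=cA\psi'$ for some $c>0$, that is, $(\psi'/(\varphi')^c)'=0$. This gives $\psi'\propto(\varphi')^c$, and then $\mathbb EX^2=c\,\mathbb EY^2$ for every $w$. ∎

### B.2 Proof of Lemma 4.2

Write $M_\kappa$ for the mean and put $P_\pm=P(x\pm t)$. Then
$$\frac{\partial_tM_\kappa}{\partial_xM_\kappa}=\frac{\mathbb E[B_\kappa P(x+tB_\kappa)^{-\kappa}]}{\mathbb E[P(x+tB_\kappa)^{-\kappa}]}.$$
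For $\kappa>1/2$, substitute $b=(1-z)/(1+z)$, so that $(1+z)^2P(x+tb)=P_++\beta z+P_-z^2$ for some $\beta$. The ratio becomes
$$\frac{\int_0^\infty(z^{-1/2}-z^{1/2})\,d\mu}{\int_0^\infty(z^{-1/2}+z^{1/2})\,d\mu},\qquad d\mu=\Big(\frac{P_+}z+\beta+P_-z\Big)^{-\kappa}\frac{dz}z.$$
The measure $\mu$ is invariant under $z\mapsto P_+/(P_-z)$. Hence the ratio equals $(\sqrt{P_-}-\sqrt{P_+})/(\sqrt{P_-}+\sqrt{P_+})$. Direct evaluation gives the same value for $\kappa=1/2$.

Thus $M_\kappa$ is constant along the level curves of $M_{1/2}$. Each level curve is a segment in the coordinates $\varphi_{1/2}(x\pm t)$ and meets $t=0$, where both means equal $x$. ∎

### B.3 Proof of Theorem 4.3

By exchanging the roles of the two pairs, we may assume $c>1$.

#### Step 1: One solution gives all solutions

The coefficient of $t^4/24$ in $M_{\varphi,X}$ is
$$\mathbb EX^4\,(A''+3AA'+A^3)-3(\mathbb EX^2)^2A^3.$$
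The coefficient in $M_{\psi,Y}$ is obtained by replacing $(A,X)$ with $(cA,Y)$. Therefore
$$(\mathbb EX^4-c\,\mathbb EY^4)A''+3(\mathbb EX^4-c^2\,\mathbb EY^4)AA'+\mathrm{const}\cdot A^3=0.$$
Suppose that the first coefficient vanishes. Then the second does not, so $1/A$ is affine on each component of $\{A\ne0\}$. Such a component has no endpoint in $I$, and hence $\varphi$ is HARA, contrary to assumption. We can thus write
$$A''=(r_1+r_2)AA'-\tfrac12r_1r_2A^3,\tag{5}$$
where $r_1,r_2$ are either real with $r_1\le r_2$ or non-real conjugates. In particular, $A$ is analytic, and $\eta=A'/A^2$ is not constant on any interval.

Call a positive function $f$ on an open interval a *solution* if $f'/f$ satisfies (5). From now on, $\varphi$ and $\psi$ denote primitives of the solution $f$ under consideration and of $g=f^c$.

**Lemma B.1.** *For every solution, $M_{\varphi,X}(x,t)=M_{\psi,Y}(x,t)=:M(x,t)$ whenever $x+tX$ and $x+tY$ stay in a compact subinterval of its domain. Moreover,*
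$$\mathbb Eg(x+tY)=f(M(x,t))^{c-1}\,\mathbb Ef(x+tX).\tag{6}$$

*Proof.* Give $A^{(i)}$ the weight $i+1$. The coefficient of $t^n$ in the difference of the means is a polynomial in $A,A',\dots$ that is homogeneous of weight $n-1$. By (5), it reduces to a weighted homogeneous polynomial in $(A,A')$, which is the same for all solutions. It equals $A^{n-1}$ times a polynomial in $\eta$.

For the original solution, this expression vanishes while $\eta$ ranges over an interval. So it is the zero polynomial. Both means are analytic on the convex set of admissible $(x,t)$, and hence agree there. Differentiation in $x$ gives (6). ∎

Solutions are preserved by affine changes of $x$. We use three kinds.

- If $r_i$ is real and non-zero, then $f(x)=x^{-2/r_i}$ is a solution on $(0,\infty)$.
- If $r_1r_2=0$, then $e^x$ is a solution, and so
$$\mathbb Ee^{ctY}=(\mathbb Ee^{tX})^c\quad\text{for all }t\in\mathbb R.\tag{7}$$
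- There are even solutions with $f(0)=1$ and any given $f''(0)\ne0$. We call such a solution a *peak* if $f''(0)<0$ and a *well* if $f''(0)>0$.

For an even solution, $\ell=\log f$ satisfies $\ell''=W'(\ell)/2$ and
$$\ell'^2=W(\ell),\qquad W(\ell)=2f''(0)\,\frac{e^{r_2\ell}-e^{r_1\ell}}{r_2-r_1},$$
where the quotient is read as $\ell e^{r_1\ell}$ if $r_1=r_2$. For non-real roots, $\ell$ oscillates between two simple zeros of $W$, so $f$ is periodic. For real roots, $|\ell|$ increases strictly to infinity on either side of $0$.

**Lemma B.2.** *Let the roots be real. Let $f$ be a peak with $r:=r_1<0$, or a well with $r:=r_2>0$, and put $k=-2/r$. Then the maximal domain of $f$ is bounded. As a function of the distance $d$ to an endpoint, $\ell$ continues holomorphically to small $d$ with $|\arg d|<3\pi/2$. In this sector, as $d\to0$,*
$$f\sim K d^k(\log 1/d)^{\iota k/2}\quad(K>0),\qquad d\,\partial_d\ell\to k.\tag{8}$$

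*Proof.* Put $\xi=r\ell/2$, which tends to $+\infty$ at the endpoint. Then $d$ is a constant multiple of $\int_\xi^\infty e^{-s}\theta(s)\,ds$. Here $\theta(s)=(1-e^{-bs})^{-1/2}$ for some $b>0$ if $\iota=0$, and $\theta(s)=s^{-1/2}$ if $\iota=1$.

Integrating horizontally, we obtain
$$-\log d=\xi+\tfrac\iota2\log\xi+\mathrm{const}+o(1),$$
uniformly as $\operatorname{Re}\xi\to\infty$. By Cauchy's estimate, the derivative of this map tends to $1$, so it is injective on a right half-plane. By Rouché's theorem, its image contains all points with large real part and imaginary part in $(-2\pi,2\pi)$. Inverting it and using $\ell=-k\xi$ gives (8). ∎

#### Step 2: Real roots with $r_2=0$ are impossible

By (7), the supports of $X$ and $Y$ have the same convex hull. We have the well $f=\cosh^{-2/r_1}$ if $r_1<0$, and the well $f(x)=e^{x^2}$ if $r_1=0$. Choose $x_t$ with $M(x_t,t)=0$. Then (6) reads $\mathbb Eg(x_t+tY)=\mathbb Ef(x_t+tX)$.

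The variables $|x_t+tX|$ and $|x_t+tY|$ have the same essential supremum $R_t$, which tends to infinity with $t$. For every $\varepsilon>0$, each exceeds $(1-\varepsilon)R_t$ with probability bounded away from zero. The logarithms of the two expectations are therefore asymptotic to $c\log f(R_t)$ and $\log f(R_t)$. This contradicts $c\ne1$.

#### Step 3: A negative root forces integer exponents

Suppose that $r_1<0$. Put
$$k=-2/r_1,\qquad\gamma=k+1,\qquad\gamma'=ck+1,\qquad\rho=2-2r_2/r_1\ge0.$$
On the closed upper half-plane, define $G(z)=\mathbb E(z+X)^\gamma$ and $H(z)=\mathbb E(z+Y)^{\gamma'}$. The solution $x^k$ gives $G^{1/\gamma}=H^{1/\gamma'}$ for large real $z$.

For real $z$, we have $\operatorname{Im}G(z)=\sin(\pi\gamma)\,\mathbb E(z+X)_-^\gamma$. Let $z_G$ be the infimum of the points $z$ such that $G$ is real on $[z,\infty)$. Thus $z_G=-\infty$ if $\gamma$ is an integer, and $z_G=-\operatorname{ess\,inf}X$ otherwise. Define $z_H$ likewise.

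Suppose that $z_H>z_G$. Since $H>0$ on $[z_H,\infty)$, we have $G=H^{\gamma/\gamma'}$ there. So $G$ is analytic and positive at $z_H$, and $H=G^{\gamma'/\gamma}$ is real near $z_H$, a contradiction. By symmetry, $z_G=z_H$. The same argument applies to $(-X,-Y)$. Hence either $\gamma$ and $\gamma'$ are both integers, or neither is and the supports have the same convex hull.

*Case 1: neither is an integer.* For this case only, transform $X$ and $Y$ affinely so that the common hull is $[0,1]$. Take a peak, translated and scaled to have domain $(0,1)$ and maximum at $1/2$. Normalise $\varphi(0)=\psi(0)=0$, and fix $t\in(0,1)$.

By Lemma B.2, the functions $U(z)=\mathbb E\varphi(z+tX)$ and $V(z)=\mathbb E\psi(z+tY)$ are holomorphic in a small upper half-disc at $0$ and continuous on its closure. They satisfy $V=h(U)$, where $h=\psi\circ\varphi^{-1}$ is real analytic at $U(0)$. Put $m(t)=\varphi^{-1}(\mathbb E\varphi(tX))$. As $z\to0$,
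$$\operatorname{Im}V(z)=\big(f(m(t))^{c-1}+o(1)\big)\operatorname{Im}U(z).$$

Let $J_\varphi(s)=\operatorname{Im}\varphi(-s+i0)$ for small $s>0$, and $J_\varphi(s)=0$ for $s\le0$. By (8), $J_\varphi$ has constant non-zero sign for small $s>0$, and $J_\varphi(ts)/J_\varphi(s)\to t^\gamma$ as $s\downarrow0$. Thus
$$\operatorname{Im}U(-t\varepsilon)\sim t^\gamma\,\mathbb EJ_\varphi(\varepsilon-X)\ne0\qquad(\varepsilon\downarrow0).$$
Likewise, $\operatorname{Im}V(-t\varepsilon)\sim t^{\gamma'}\mathbb EJ_\psi(\varepsilon-Y)$. The quotient of the two expectations does not depend on $t$, and $\gamma'-\gamma=(c-1)k$. Hence there is $C>0$ with
$$f(m(t))=Ct^k\qquad(0<t<1).\tag{9}$$

The function $m$ is $C^1$ on $(0,1]$, with $m'>0$ and $m(1)\in(0,1)$. Differentiating (9) at $t=1$ gives $f'(m(1))>0$, so $m(1)<1/2$. The same argument for $(1-X,1-Y)$, together with $f(1-x)=f(x)$, gives $1-m(1)<1/2$. This is a contradiction.

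*Case 2: both are integers.* Now $G^{\gamma'}=H^\gamma$ as polynomials. Each of $G$ and $H$ has a simple real zero if its degree is odd, and no real zero if its degree is even. Since $\gamma\ne\gamma'$, both degrees are even. In particular, $G$ has $\gamma/2$ zeros in the upper half-plane, counted with multiplicity.

The linearisation of (5) at $A=k/x$ is solved by $x^{\rho-1}$. On any compact subinterval of $(0,\infty)$, there are therefore solutions $x^k(1+\varepsilon\theta(x)+O(\varepsilon^2))$, where $\theta(x)=x^\rho$ if $\rho>0$ and $\theta(x)=\log x$ if $\rho=0$. Differentiate $\log M(z,1)$ at $\varepsilon=0$, using each of its two representations. With $m=G^{1/\gamma}$, this gives
$$\frac1{\gamma+\rho}\left(\frac{\mathbb E[(z+X)^\gamma\theta(z+X)]}{G}-\theta(m)\right)=\frac c{\gamma'+\rho}\left(\frac{\mathbb E[(z+Y)^{\gamma'}\theta(z+Y)]}{H}-\theta(m)\right)$$
for large $z$. The two prefactors differ, because $c(\gamma+\rho)-(\gamma'+\rho)=(c-1)(1+\rho)$. So $\theta(m)$ continues meromorphically to the upper half-plane.

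If $\rho=0$, its derivative is $G'/(\gamma G)$, which has a non-zero residue. This is impossible. If $\rho>0$, its logarithmic derivative $(\rho/\gamma)G'/G$ has integer residues, and these sum to $\rho/2$. So $\rho$ is even. Step 2 excludes $\rho=2$.

Three cases remain:

- **(C)** The roots are not real.
- **(P)** $0\le r_1\le r_2$ and $r_2>0$.
- **(I)** $k=-2/r_1$ and $ck$ are odd positive integers, and $\rho\ge4$ is even. Here $r_2\ge-r_1>0$.

#### Step 4: $X$ and $Y$ are symmetric

For $s\in\{1,c\}$, equation (5) gives $(f^s)^{(n)}=f^sA^n\pi_n(\eta;s)$, where $\pi_0=1$ and
$$\pi_{n+1}=(s+n\eta)\pi_n-q\,\pi_n',\qquad q(\eta)=2(\eta-r_1/2)(\eta-r_2/2).\tag{10}$$
Suppose that $N=2J+1\ge3$ is the least odd order at which $X$ or $Y$ has a non-zero moment. Comparing the coefficients of $t^N$ in the two means gives
$$\mathbb EX^N\,\pi_{2J}(\cdot\,;1)=\mathbb EY^N\,\pi_{2J}(\cdot\,;c).$$
We obtain a contradiction by showing that these two polynomials are linearly independent.

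*Cases (P) and (I).* By (10), $\pi_n>0$ at $\eta=r_2/2$. Let $\omega_n(s)$ be the value of $\pi_n'/\pi_n$ at this point, and put $\delta=r_2-r_1$. Then $\omega_1=0$ and
$$\omega_{n+1}=\omega_n+\frac{n-\delta\omega_n}{s+nr_2/2}.$$
If $\delta=0$, this gives $\omega_n(1)>\omega_n(c)$ for $n\ge2$.

If $\delta>0$, put $\nu_n=n-\delta\omega_n$. Then
$$\nu_2=\frac{2s+r_1}{s+r_2/2},\qquad\nu_{n+1}=1+\sigma_n\nu_n,\qquad\sigma_n=1-\frac\delta{s+nr_2/2}.$$
Both $\nu_2$ and $\sigma_n$ increase strictly with $s$. For $n\ge2$ they are positive, except in case (I) with $s=k=1$. In that exception, $\nu_2=0$ and $\sigma_n\ge0$ for $n\ge3$. In all cases, induction gives $\nu_n(1)<\nu_n(c)$ for $n\ge2$. So the polynomials are not proportional.

*Case (C).* Here $q>0$ on $\mathbb R$. By (10), $\deg\pi_n\le n/2$. Let $e_j(s)$ be the coefficient of $\eta^j$ in $\pi_{2j}$. For $j\ge1$, it is also the coefficient of $\eta^{j-1}$ in $\pi_{2j-1}$.

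For the well with $f''(0)=1$, we have $e_j(s)=(f^s)^{(2j)}(0)$ and $M(0,t)=O(t^N)$. Thus (6) yields $e_j(1)\,\mathbb EX^{2j}=e_j(c)\,\mathbb EY^{2j}$ for $j\le J$. So $e_j(1)$ and $e_j(c)$ have the same sign, or are both zero.

We claim that for $1\le n\le2J$, the polynomials $\pi_n(\cdot\,;1)$ and $\pi_n(\cdot\,;c)$ have the same degree $D$ and only simple real zeros $\eta_1(s)<\dots<\eta_D(s)$, with $\eta_i(c)<\eta_i(1)$. This is trivial for $n=1$. Suppose that it holds for some $n<2J$, and consider
$$T_s=\frac{\pi_{n+1}}{q\,\pi_n}=\frac{s+n\eta}{q(\eta)}-\sum_i\frac1{\eta-\eta_i(s)}.$$
The zeros of $\pi_n$ divide $\mathbb R$ into gaps. On each bounded gap, $T_s$ passes from negative to positive values. For the unbounded gaps, there are two possibilities.

- If $D<n/2$, then $\eta T_s\to n/2-D>0$ at $\pm\infty$. So $T_s$ passes from negative to positive values on every gap, and $\deg\pi_{n+1}=D+1$.
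- If $D=n/2$, then $\deg\pi_{n+1}\le D$ and $\eta^2T_s\to e_{D+1}/(2e_D)$. The sign of this limit does not depend on $s$. If it is positive, $T_s$ passes from negative to positive values on the rightmost gap. If it is negative, this happens on the leftmost gap. If it is zero, $\deg\pi_{n+1}\le D-1$.

In each case we have found all zeros of $\pi_{n+1}$, one in each of the listed gaps, and the list is the same for both values of $s$.

Let $\xi$ be the zero of $T_1$ in one of these gaps. If $\xi$ is outside the corresponding gap for $c$, it lies to the right of that gap. If it is inside, termwise comparison gives $T_c(\xi)>T_1(\xi)=0$. Either way, the corresponding zero of $T_c$ is smaller than $\xi$. This proves the claim. Since the degree increases at every odd $n$, we have $\deg\pi_{2J}\ge1$, and the two polynomials have different zeros.

Hence all odd moments vanish, and $X$ and $Y$ are symmetric.

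#### Step 5: Case (C) is impossible

For an even solution, symmetry gives $M(0,t)=0$. Evaluating (6) and its second $x$-derivative at $x=0$, we obtain
$$a(t):=\mathbb Ef(tX)=\mathbb Eg(tY),\qquad\mathbb Eg''(tY)-\mathbb Ef''(tX)=(c-1)f''(0)\,a(t)^3.\tag{11}$$
Here we used $\partial_xM(0,t)=a(t)$.

In case (C), the functions $f''$ and $g''$ are periodic with mean zero. Averaging (11) over $t$ gives
$$\frac{c\Pr(Y=0)-\Pr(X=0)}{c-1}=\lim_{T\to\infty}\frac1T\int_0^Ta(t)^3\,dt.$$
For a peak, $0<a\le1$ and the average of $a$ is below $1$, so the right-hand side is below $1$. For a well, it is above $1$ by the same reasoning. The left-hand side is the same for both, which is a contradiction.

#### Step 6: The function $a$ has an inverse square-root singularity

In cases (P) and (I), let $f$ be the well with domain $(-1,1)$, and put $\kappa=2/r_2$. We first show that $f$ and $g$ have non-negative Taylor coefficients and continue holomorphically across the unit circle away from $\pm1$.

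*Case (P).* With $Z=A'-r_1A^2/2$, equation (5) becomes
$$A'=Z+r_1A^2/2,\qquad Z'=r_2AZ,\qquad A(0)=0,\quad Z(0)>0.$$
All Taylor coefficients are non-negative, so the radius of convergence is $1$ by Pringsheim's theorem. The coefficients of $x,x^3$ in $A$ and of $1,x^2$ in $Z$ are positive. Hence, for $|z|=1$ and $z\ne\pm1$, there is $x_1<1/2$ with $|A(z/2)|\le A(x_1)$ and $|Z(z/2)|\le Z(x_1)$. Because the system has non-negative coefficients, the Taylor series at $z/2$ is majorised by the one at $x_1$. Its radius is thus at least $1-x_1>1/2$, as required.

*Case (I).* Equation (5) itself has non-negative coefficients, which gives the first assertion. The function $\zeta=f^{1/k}$ satisfies $\zeta'^2=\mathrm{const}\cdot(\zeta^\rho-1)$, so
$$x=\mathrm{const}\int_1^\zeta(s^\rho-1)^{-1/2}\,ds.$$
In the variable $\zeta^\rho$, this is a Schwarz–Christoffel integral. It maps the sector $0<\arg\zeta<\pi/\rho$ onto a triangle with a right angle at $x=0$, a vertex at $x=1$, and the angle $\pi/\rho$ at the image of $\zeta=0$.

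Repeated reflection around the last vertex continues $\zeta$ to a regular $\rho$-gon with edge $[-1,1]$, and also across its open edges. Rotation of the polygon by $2\pi/\rho$ multiplies $\zeta$ by $e^{2\pi i/\rho}$. As $k$ and $ck$ are integers, $f=\zeta^k$ and $g=\zeta^{ck}$ are holomorphic there. Since $\rho\ge4$, the polygon and its mirror image in the real axis cover the closed unit disc. This gives the second assertion.

We now use the transfer theorem of Flajolet and Odlyzko (1990). Let $F$ be holomorphic in $\{|z|<1+\varepsilon,\ z\ne1,\ |\arg(z-1)|>\vartheta\}$ for some $\vartheta<\pi/2$. If $F(z)\sim(1-z)^{-\alpha}(\log\frac1{1-z})^\beta$ as $z\to1$ in this domain, with $\alpha>0$, then its $j$th Taylor coefficient is asymptotic to $j^{\alpha-1}(\log j)^\beta/\Gamma(\alpha)$.

Write $f(x)=F(x^2)=\sum_jf_jx^{2j}$. By (8), the theorem applies to $F$ and to $(1-z)F'\sim\kappa F$. Therefore
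$$f_j\sim\mathrm{const}\cdot j^{\kappa-1}(\log j)^{-\iota\kappa/2},\qquad\frac{f_{j+1}}{f_j}=\frac{j+\kappa+o(1)}{j+1}.$$
The coefficients $g_j$ of $g$ satisfy the same relations with $c\kappa$ in place of $\kappa$.

Put $m_j=\mathbb EX^{2j}$ and $n_j=\mathbb EY^{2j}$, and write $a(t)=\sum_ja_jt^{2j}$ and $a(t)^3=\sum_jb_jt^{2j}$. By (11), $a_j=f_jm_j=g_jn_j$. Taking $j$th roots shows that $|X|$ and $|Y|$ have the same essential supremum. We scale it to $1$, so that $a$ has radius of convergence $1$. For large $j$, the second identity in (11) reads
$$(2j+2)(2j+1)\Big(\frac{g_{j+1}}{g_j}-\frac{f_{j+1}}{f_j}\Big)a_j=(c-1)f''(0)\,b_j.\tag{12}$$
Thus $b_j\sim\Lambda\cdot2j\,a_j$ with $\Lambda=2\kappa/f''(0)>0$.

Suppose that $\Sigma=\sum_ja_j$ is finite. Choose $j_0$ such that $a_j\le b_j/(2(\Sigma+2)^3)$ for $j>j_0$. Then choose $t_0>1$ with $\sum_{j\le j_0}a_jt_0^{2j}\le\Sigma+1$. Every partial sum $s_n$ of $a$ satisfies
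$$s_n(t)\le\Sigma+1+\frac{s_n(t)^3}{2(\Sigma+2)^3}\qquad(1\le t\le t_0).$$
So $s_n$ never takes the value $\Sigma+2$ on this interval. Since $s_n(1)\le\Sigma$, we get $s_n(t_0)<\Sigma+2$ for all $n$. This contradicts the radius of convergence.

Hence $a(t)\to\infty$ as $t\uparrow1$. As the coefficients are non-negative, it follows that $a^3\sim\Lambda a'$. Integration gives
$$a(t)\sim\mathrm{const}\cdot(1-t)^{-1/2}.\tag{13}$$

#### Step 7: Case (I) is impossible

Let $v$ be a vertex of the polygon other than $\pm1$, so that $|v|>1$. The identity $a(t)=\mathbb Ef(t|X|)=\mathbb Eg(t|Y|)$ continues analytically along $t=sv$ for $0\le s<1$.

By (8) and the rotational symmetry, the ratios $f(sv)/f(s)$ and $g(sv)/g(s)$ converge as $s\uparrow1$. Their limits have moduli $|v|^{-\kappa}$ and $|v|^{-c\kappa}$. For each $\varepsilon>0$, the events $|X|\le1-\varepsilon$ and $|Y|\le1-\varepsilon$ make bounded contributions to the expectations, whereas $a(s)\to\infty$. So $|a(sv)|/a(s)$ converges both to $|v|^{-\kappa}$ and to $|v|^{-c\kappa}$, a contradiction.

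#### Step 8: In case (P), $r_2=2r_1$

By Karamata's Tauberian theorem (Bingham et al., 1987, Section 1.7), a power series with non-negative coefficients that satisfies (13) has $\sum_{i\le j}a_i\sim\mathrm{const}\cdot\sqrt j$. Sum $a_i=f_im_i=g_in_i$ over $j/2<i\le j$ and over $j<i\le2j$. Since the moments are non-increasing, this yields
$$m_j\asymp j^{1/2-\kappa}(\log j)^{\iota\kappa/2},\qquad n_j\asymp j^{1/2-c\kappa}(\log j)^{\iota c\kappa/2}.\tag{14}$$
In particular, $\kappa\ge1/2$.

If $r_1=0$, inserting (14) into the exponential series gives $\mathbb Ee^{tX}\asymp t^{1/2-\kappa}e^t$ and $\mathbb Ee^{ctY}\asymp t^{1/2-c\kappa}e^{ct}$ as $t\to\infty$. By (7), $c(1/2-\kappa)=1/2-c\kappa$, contrary to $c\ne1$.

So $r_1>0$. Put $\kappa_1=2/r_1$ and $\lambda=\kappa_1-\kappa\ge0$, and let $\mu(t)=M(1,t)$ for the solution $x^{-\kappa_1}$. Write $G_\alpha(t)=\mathbb E(1+tX)^{-\alpha}$ and $H_\alpha(t)=\mathbb E(1+tY)^{-\alpha}$. Lemma B.1 gives
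$$\frac{H_{c\kappa_1}}{G_{\kappa_1}}=\mu^{-(c-1)\kappa_1},\qquad G_{\kappa_1-1}=\mu^{1-\kappa_1},\qquad H_{c\kappa_1-1}=\mu^{1-c\kappa_1}.\tag{15}$$
We have $G_\alpha(t)=\sum_j\binom{-\alpha}{2j}m_jt^{2j}$. The binomial coefficient is $O(j^{\alpha-1})$, and it is $\asymp j^{\alpha-1}$ if $\alpha>0$. Also, $G_\alpha\ge\frac12\min(1,2^{-\alpha})$ by symmetry. The same holds for $H_\alpha$. We now let $t\uparrow1$ and apply (14).

If $\lambda=0$, then $\iota=1$, and the first identity in (15) gives $\mu\asymp(\log\frac1{1-t})^{-1/2}\to0$. However, $G_{\kappa-1}$ and $H_{c\kappa-1}$ have finite positive limits. At least one of $1-\kappa$ and $1-c\kappa$ is non-zero, so this contradicts (15).

Hence $\lambda>0$ and $\iota=0$. Then $G_{\kappa_1}\asymp(1-t)^{-\lambda-1/2}$ and $H_{c\kappa_1}\asymp(1-t)^{-c\lambda-1/2}$, so $\mu\asymp(1-t)^{\lambda/\kappa_1}$. Furthermore,
$$G_{\kappa_1-1}=(1-t)^{-(\lambda-1/2)_++o(1)},\qquad H_{c\kappa_1-1}=(1-t)^{-(c\lambda-1/2)_++o(1)}.$$
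Comparing exponents in the last two identities of (15) gives
$$\lambda/\kappa_1=\min(\lambda,\tfrac12)=\min(c\lambda,\tfrac12).$$
As $c\ne1$, the common value is $1/2$. Thus $\kappa_1=2\kappa$, that is, $r_2=2r_1$.

#### Step 9: The attitude and the laws

For any solution $f$, put $P=f^{-1/\kappa}=f^{-r_1}$. By (5),
$$P'''=-r_1P\,(A''-3r_1AA'+r_1^2A^3)=0.$$
For the original solution, $P$ has degree two and distinct roots, since $\varphi$ is not HARA.

For the well on $(-1,1)$, we get $P=1-x^2$. So $f_j=(\kappa)_j/j!$ and $g_j=(c\kappa)_j/j!$. Equation (12) now holds for every $j$ and reads $(2j+1)a_j=b_j$, that is, $(ta)'=a^3$. Its solutions with $a(0)=1$ are $(1-Ct^2)^{-1/2}$, and (13) forces $C=1$. Therefore $a_j=(1/2)_j/j!$, and
$$m_j=\frac{(1/2)_j}{(\kappa)_j},\qquad n_j=\frac{(1/2)_j}{(c\kappa)_j}.$$
Together with symmetry, these moments determine $X\sim B_\kappa$ and $Y\sim B_{c\kappa}$. Undoing the common scaling completes the proof. ∎
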